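\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\End}{\operatorname{End}}

\title{The projective Reeds--Shepp car on nearly round spheres:\\ the critical exponent is $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $g$ be a smooth metric on a closed oriented surface. Minimizing a fixed combination of length and geodesic curvature, with reversals allowed, defines a sub-Riemannian distance $d_g$ on the bundle of tangent directions. Boscain and Rossi solved this problem on the round sphere, where the bundle is the lens space $L(4,1)$. We determine, in the scale of $L^p$ norms of the curvature, how round a sphere must be for their distance to remain approximately correct.

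If the Gauss curvature $K$ is sufficiently close to $1$ in $L^{4/3}$, then, up to a diffeomorphism of the sphere, $d_g$ differs from the round distance by at most $C\|K-1\|_{L^{4/3}}$. The exponent cannot be lowered. We construct smooth convex surfaces with $K\to1$ in every $L^p$, $p<4/3$, on which $L(4,1)$ collapses to $S^2$, so that turning becomes free. The same threshold holds for small $W^{2,p}$ perturbations of any fixed smooth metric. The stability estimate rests on a Kakeya-type inequality for the thin regions enclosed by the cusps of an optimal trajectory.
\end{abstract}

\section{Introduction}

Let $M$ be a closed, connected, oriented surface with a smooth Riemannian metric $g$, and let $\pr:PTM\to M$ be its bundle of unoriented tangent directions. Choose $q,q'\in PTM$ and a weight $\beta>0$. The \emph{projective Reeds--Shepp car with quadratic cost} has to drive from $q$ to $q'$ with
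\begin{equation}\label{cost}
\int_0^1(1+\beta^2\kappa^2)\,|\dot\gamma|_g^2\,dt\ \to\ \min,
\end{equation}
where $\kappa$ is the geodesic curvature of its path $\gamma$. As in \cite{RS}, the car may reverse, which produces cusps. It may also turn on the spot. The minimum equals $d_g(q,q')^2$, where $d_g$ is a contact sub-Riemannian distance on $PTM$.

Boscain and Rossi \cite{BR} found this distance and its cut locus for the unit sphere and $\beta=1$. One of their motivations was contour completion on a curved retina. A retina is only approximately spherical, so it is natural to ask which perturbations of the surface their solution survives. There are two difficulties.
\begin{enumerate}
\item The control system contains the Christoffel symbols of $g$. These need not stay bounded under perturbations that are small in $W^{2,p}$ with $p\le2$.
\item A short trajectory with many cusps can cross a small region many times and pick up its holonomy at each crossing.
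\end{enumerate}

\subsection{Earlier work}

Explicit results concern constant curvature. For the plane see \cite{Sa} and, in the projective setting, \cite{BDMS}. For the geodesics on the round sphere with an arbitrary weight see \cite{MDSBB}.

Carnot--Carath\'eodory distances on a compact manifold are stable when equi-Lipschitz vector fields converge uniformly to a bracket generating family \cite{ALN}. In our problem this covers metrics that converge in $C^1$ with bounded second derivatives. The Riemannian distance of a surface needs much less. By Reshetnyak's theorem \cite{Re} and its global version \cite{CL}, it is stable, after normalization in a fixed conformal class, under weak convergence of curvature measures of bounded mass, provided the positive curvature concentrating at each point is less than $2\pi$. We know of no earlier result on $d_g$ under integral assumptions on the curvature.

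\subsection{Description of the results}

Fix $\beta>0$ and a smooth metric $g_0$ on $M$. All metrics below are smooth. We prove the following.
\begin{itemize}
\item \textbf{Stability} (Theorem \ref{t-stab}). If $\|g-g_0\|_{W^{2,4/3}}$ is small enough, then
\[
\sup_{PTM\times PTM}|d_g-d_{g_0}|\le C(g_0,\beta)\,\|g-g_0\|_{W^{2,4/3}}.
\]
As this norm tends to zero, optimal trajectories subconverge to optimal trajectories, and every point reached by two optimal trajectories of $g_0$ is a limit of cut points (Corollary \ref{c-cut}).
\item \textbf{Collapse} (Theorem \ref{t-coll}). There are metrics $g_n$ that tend to $g_0$ in $W^{2,p}$ for every $p<4/3$, and for which $d_{g_n}(q,q')$ tends uniformly to the Riemannian distance between $\pr q$ and $\pr q'$. In the limit, the curvature term in \eqref{cost} has no effect.
\item \textbf{The sphere} (Theorem \ref{t-sphere}). For the round metric, both statements hold with the intrinsic quantity $\|K_g-1\|_{L^p}$ in place of the Sobolev norm, the first one up to a diffeomorphism. The collapsing examples are convex surfaces in $\R^3$.
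\end{itemize}

The exponent can be guessed from one manoeuvre. Take a cone with total curvature $2\pi a$, rounded off at radius $r$. The car drives a distance $R$ past the tip, steers by about $r/R$, and reverses past the tip on the other side. Each stroke costs about $R+r/R$, at best about $\sqrt r$, and rotates the car by about $\pi a$. Turning is therefore almost free when $a/\sqrt r$ is large. Now $a/\sqrt r$ is, up to a constant, the $L^{4/3}$ norm of the curvature of the cone. Most of the paper is devoted to showing that no other surface and no other manoeuvre can work with a small $L^{4/3}$ norm.

Several ideas come from elsewhere. Holonomy is known to shrink the fibres of Riemannian metrics of Sasaki type \cite{So}; see also \cite{QT} for limits of frame bundles. There any small loop is cheap, whereas a small circle costs the car about $2\pi\beta$. Our main estimate, Proposition \ref{p-L4}, is an $L^4$ bound for a multiplicity that plays the role of a winding number. The classical $L^2$ bound for winding numbers is due to Banchoff and Pohl \cite{BP}, and isoperimetric inequalities for fronts are studied in \cite{HPZ}. We use the usual tree of excursions of a real function (see \cite{Al}) and three devices from the Kakeya problem: C\'ordoba's count of pairwise intersections \cite{Co}, Wolff's two-ends reduction \cite{Wo}, and the bilinear reduction of \cite{TVV}.

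Section \ref{s-problem} sets up the problem and bounds $d_g$ from above. Section \ref{s-hol} estimates the holonomy along an optimal trajectory. The three theorems are stated and proved in Section \ref{s-main}. Appendix \ref{app} lists the known results that we use.

\section{Minimizing length and curvature for two nearby metrics}\label{s-problem}

\subsection{The sub-Riemannian problem on $PTM$}

A Lipschitz curve $\Gamma$ in $PTM$, with projection $\gamma$, is \emph{horizontal} if $\dot\gamma(t)$ belongs to the line $\Gamma(t)$ for almost every $t$. This notion does not involve a metric. Given $g$, let $v(t)$ be a continuous unit vector spanning $\Gamma(t)$. The controls and the length of $\Gamma$ are defined by
\[
\dot\gamma=u_1v,\qquad \nabla_tv=u_2v^\perp,\qquad l_g(\Gamma)=\int\sqrt{u_1^2+\beta^2u_2^2}\,dt .
\]
The distance $d_g$ is the infimum of $l_g$. Replacing $(g,\beta)$ by $(\beta^{-2}g,1)$ divides all lengths by $\beta$. Since $g_0$ is arbitrary, \emph{we take $\beta=1$ in the proofs}.

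Write $d_0=d_{g_0}$, let $\nabla^0$ be the connection of $g_0$, and fix a Riemannian distance $\varrho$ on $PTM$. Sobolev norms on $M$ refer to $g_0$. Unless otherwise stated, $C$ denotes a constant depending only on $(M,g_0)$. Until the end of Section \ref{ss-stab} we assume
\[
\eps:=\|g-g_0\|_{W^{2,4/3}}\le\eps_0,
\]
with $\eps_0$ small. Recall that $W^{2,4/3}\subset W^{1,4}\subset C^{0,1/2}$ in dimension two.

If $v_0$ is a $g_0$-unit vector spanning $\Gamma$, then $v=v_0/|v_0|_g$ satisfies $|\nabla_tv|_g\le|\nabla_tv_0|_g/|v_0|_g$. When $\|g-g_0\|_\infty$ is small, $\nabla-\nabla^0$ is a tensor of norm at most $C|\nabla^0g|$. Hence
\begin{equation}\label{compare}
l_g(\Gamma)\le(1+C\|g-g_0\|_\infty)\,l_{g_0}(\Gamma)+C\int_\gamma|\nabla^0g|\,ds .
\end{equation}

\subsection{The upper bound for the distance}

We need the following standard trace inequality.

\begin{lemma}\label{l-trace}
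Let $f\in C_c^\infty(\R^2)$, let $X$ be an interval and let $\phi:X\to\R$ be measurable. Then
\[
\int_X|f(x,\phi(x))|\,dx\le C\|\nabla f\|_{4/3}\,|X|^{1/2}.
\]
The same holds with the two coordinates exchanged.
\end{lemma}

\begin{proof}
The Sobolev inequality gives $\int\sup_yf(x,y)^2\,dx\le2\|f\|_4\|\partial_yf\|_{4/3}\le C\|\nabla f\|_{4/3}^2$. Now apply Cauchy--Schwarz.
\end{proof}

\begin{proposition}\label{p-upper}
We have $d_g\le d_0+C\eps\,d_0^{1/2}$. In particular $d_g\le C\varrho^{1/4}$.
\end{proposition}

\begin{proof}
Let $\Gamma:[0,1]\to PTM$ be a $g_0$-minimizer of constant speed $\ell\le C$, with control $u$. Let $\End$ be the end-point map from $\Gamma(0)$, with the initial unit vector fixed. By (A2), every control $w$ satisfies
\[
\|w\|_2^2\ge d_0(\Gamma(0),\End w)^2\ge\|u\|_2^2-C\varrho(\End w,\End u).
\]
Taking $w=u\pm sw'$ and letting $s\to0$ gives $|\langle u,w'\rangle|\le C|d_u\End(w')|$ for all $w'$. Thus $\Gamma$ has a Lagrange multiplier of norm at most $C$. In the notation of (A1) this gives $|h(1)|\le C$, and then $|h|\le C$ on $[0,1]$ by \eqref{ham}. By \eqref{sturm} and Sturm comparison, $u_1$ either vanishes identically or has at most $C$ zeros.

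In the first case $\gamma$ is constant. In the second, cut $\Gamma$ at these zeros and then into pieces shorter than a fixed small length. This divides $\gamma$ into at most $C$ arcs, each of which runs once along a $1$-Lipschitz graph in a normal chart. Apply Lemma \ref{l-trace} to the components of $\nabla^0g=\nabla^0(g-g_0)$, multiplied by a cutoff. In both cases we get $\int_\gamma|\nabla^0g|\,ds\le C\eps\ell^{1/2}$, and \eqref{compare} proves the first claim. The second follows because $d_0^2\le C\varrho$ by (A2).
\end{proof}

This argument cannot be reversed, since the constants in it would then depend on $g$. The estimates of the next section do not depend on the number of cusps.

\section{The holonomy along an optimal trajectory}\label{s-hol}

\subsection{Expression in coordinates}

Let $\Gamma:[0,\ell]\to PTM$ be a unit speed $g$-minimizer with $\ell\le\ell_*$. The small numbers $\ell_*<1$ and $\eps_0$ are fixed in Proposition \ref{p-hol}. The constants before that point do not change when $\ell_*$ and $\eps_0$ are decreased.

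Take oriented $g_0$-normal coordinates $z=(x,y)$ at $\gamma(0)$, on a disc of fixed radius, with $\Gamma(0)=\R\partial_x$. Let $(E_1,E_2)$ be the $g$-orthonormal frame obtained from $(\partial_x,\partial_y)$ by Gram--Schmidt, and let $\omega=g(\nabla E_1,E_2)$ be its connection form. Writing $v=\cos\theta\,E_1+\sin\theta\,E_2$, we have
\begin{equation}\label{system}
\dot\gamma=u_1(\cos\theta\,E_1+\sin\theta\,E_2),\qquad\dot\theta=u_2-\omega(\dot\gamma),\qquad\gamma(0)=0,\quad\theta(0)=0 .
\end{equation}
The Euclidean speed of $\gamma$ is at most $2$, so $\gamma$ stays in the disc $B=\{|z|\le2\ell_*\}$.

Define $E_i^0$ and $\omega_0$ in the same way from $g_0$. Multiply $\omega$ and $\omega_0$ by a fixed cutoff equal to $1$ near $B$, and regard them as forms on $\R^2$. The frame is a smooth function of the coefficients of $g$, and $\omega$ is linear in their first derivatives. The Sobolev embeddings above therefore give
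\begin{equation}\label{frames}
\|E_i-E_i^0\|_{C^{0,1/2}}+\|\nabla(\omega-\omega_0)\|_{4/3}\le C\eps,\qquad\|\nabla\omega\|_{4/3}\le C .
\end{equation}
Our aim is to bound $\int_\gamma(\omega-\omega_0)$. We may assume that $\gamma$ is not constant. Then $u_1$ has finitely many zeros by \eqref{sturm}.

Let $T\le\ell$ be such that $|\theta|\le\pi/4$ on $[0,T]$. On this interval $\dot x$ has the sign of $u_1$, so $x(t)$ is piecewise strictly monotone. Let $\sigma(t)$ be the Euclidean slope of the line $\Gamma(t)$. Then $\dot y=\sigma\dot x$ and $|\sigma|\le2$. Moreover, for $s,t\in[0,T]$,
\begin{align}
|\sigma(t)-\sigma(s)|&\le C|\theta(t)-\theta(s)|+C|\gamma(t)-\gamma(s)|^{1/2},\label{slope}\\
|t-s|&\le C|\sigma(t)-\sigma(s)|+C|\gamma(t)-\gamma(s)|^{1/4}.\label{separate}
\end{align}
The first inequality follows from \eqref{frames}. The second expresses optimality. Indeed $|t-s|=d_g(\Gamma(s),\Gamma(t))$, and one can go from $\Gamma(s)$ to the line of slope $\sigma(s)$ at $\gamma(t)$ by Proposition \ref{p-upper} and then turn on the spot.

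\subsection{Excursions and their chords}

An \emph{excursion} is an interval $e=[e^-,e^+]\subset[0,T]$, with $e^-<e^+$, such that
\[
x(e^-)=x(e^+)<x(t)\qquad\text{for }e^-<t<e^+ .
\]
Its \emph{level} is $x_e=x(e^\pm)$ and its \emph{height} is $\delta(e)=\max_ex-x_e$. Note that $\delta(e)\le|e|$. Its \emph{chord} $S_e\subset B$ is the vertical segment from $\gamma(e^-)$ to $\gamma(e^+)$.

Two excursions are either nested or have disjoint interiors. Distinct excursions of the same level have disjoint interiors. Every excursion contains a local maximum of $x$, so a family with disjoint interiors is finite. We write
\[
\int F(e)\,de=\int_\R\sum_{x_e=\xi}F(e)\,d\xi .
\]
By the change of variables $\xi=x(t)$, for an interval $I$, an excursion $e$ and a continuous function $F(t)$,
\begin{equation}\label{area}
\int_{e'\subset I}de'\le|I|,\qquad\int_eF\dot x\,dt=\int_{e'\subset e}\bigl(F(e'^-)-F(e'^+)\bigr)\,de' .
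\end{equation}
We also use the following decomposition.
\begin{itemize}
\item[(D)] Suppose that $x$ attains its minimum on $[s,t]$ at $s$. The times $t'\in[s,t]$ with $x(t')>\min_{[t',t]}x$ form the disjoint interiors of finitely many excursions. Up to finitely many points, the rest of $[s,t]$ consists of the last times at which $x|_{[s,t]}$ takes the values in $(x(s),x(t))$. On this remainder $\gamma$ runs once along a graph over the $x$-axis. If the minimum is attained at $t$, the same holds with time reversed.
\end{itemize}

For an interval $I$ define the multiplicity
\[
N_I(z)=\#\{e\subset I:\ z\in S_e\},\qquad N=N_{[0,T]} .
\]
We identify $2$-forms with their densities and define a finite measure without atoms on $[0,T]$ by
\[
\alpha(I)=|I|+\int_{e^+\in I}\Bigl(\int_{S_e}|d\omega|\,|dy|\Bigr)de .
\]
It adds to the elapsed time the curvature swept by the chords. For every interval $I\subset[0,T]$,
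\begin{equation}\label{clock}
|I|+\int_{\R^2}N_I\,|d\omega|\le\alpha(I),\qquad\text{with equality if }0\in I .
\end{equation}
The value $\alpha([0,t])$ does not depend on the choice of $T\ge t$. We call $T$ \emph{admissible} if $|\theta|\le\pi/4$ on $[0,T]$ and $\alpha([0,T])\le1$. Until Proposition \ref{p-hol} we fix an admissible $T$.

\begin{lemma}\label{l-chord}
Let $e$ be an excursion, $I\subset[0,T]$ an interval, and $\eta$ a smooth compactly supported $1$-form on $\R^2$. Then
\begin{align}
|S_e|&\le C\delta(e)\alpha(e),\label{width}\\
\Bigl|\int_{\gamma|_I}\eta\Bigr|&\le\int_{\R^2}N_I|d\eta|+C\|\nabla\eta\|_{4/3}\bigl(|I|^{1/2}+\alpha(I)\bigr),\label{stokes}\\
\osc_I\theta+\osc_I\sigma&\le C\bigl(|I|^{1/2}+\alpha(I)\bigr).\label{osc}
\end{align}
\end{lemma}

\begin{proof}
Write $\eta=d\Phi+P\,dx$, so that $|d\eta|=|\partial_yP|$. The integral of $d\Phi$ along $\gamma|_e$ equals $\int_{S_e}\eta$, which is bounded by Lemma \ref{l-trace}. To $P\,dx$ we apply \eqref{area}. This gives
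\begin{equation}\label{green}
\Bigl|\int_{\gamma|_e}\eta\Bigr|\le\int_{\R^2}N_e|d\eta|+C\|\nabla\eta\|_{4/3}|S_e|^{1/2}.
\end{equation}
Take $\eta=\omega$. By \eqref{system}, \eqref{slope} and \eqref{clock},
\[
|\sigma(e^+)-\sigma(e^-)|\le C\bigl(\alpha(e)+|S_e|^{1/2}\bigr).
\]
Let $A=\sup_e|S_e|/\alpha(e)^2$. This is finite, because $\sigma$ is a smooth function of time and
$|S_e|=|\int_e(\sigma-\sigma(e^-))\dot x\,dt|\le\|\dot\sigma\|_\infty|e|^2$. Using \eqref{area} with $F=\sigma$, we get
\[
|S_e|\le C(1+A^{1/2})\int_{e'\subset e}\alpha(e')\,de'\le C(1+A^{1/2})\,\delta(e)\alpha(e).
\]
In the last step, the excursions of a given level have disjoint interiors, and the levels fill an interval of length $\delta(e)$. Since $\delta(e)\le\alpha(e)$, we obtain $A\le C(1+A^{1/2})$. Thus $A\le C$, which proves \eqref{width}.

For \eqref{stokes}, split $I$ at a minimum point of $x$ and apply (D) to both parts. The two remainders contribute at most $C\|\nabla\eta\|_{4/3}|I|^{1/2}$, by Lemma \ref{l-trace} and $|\sigma|\le2$. Over the excursions we sum \eqref{green}, using $|S_e|^{1/2}\le C\alpha(e)$.

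Finally, \eqref{osc} follows from \eqref{stokes} with $\eta=\omega$, together with \eqref{system}, \eqref{slope} and \eqref{clock}.
\end{proof}

\subsection{Intersections of tubes}

Extend $\alpha$ by zero to $[0,1]$. Let $Q\subset[0,1]$ be a closed dyadic interval of length $\tau$, and let $c\in(0,1)$ be a constant to be chosen. An excursion $e\subset Q$ is \emph{thin} if
\[
|e|\le c\tau^{5/2}\qquad\text{and}\qquad\alpha(e)\le c\tau^{3/2}.
\]
Let $Q_1,Q_2\subset Q$ be closed intervals at distance at least $2^{-64}\tau$. For $j\ge0$ put $\alpha_j=2^{-j}\alpha(Q)$. Let $\mathcal F_{i,j}$ be the family of thin excursions $e\subset Q_i$ with $\alpha_j/2<\alpha(e)\le\alpha_j$, and set
\[
n_{i,j}(z)=\#\{e\in\mathcal F_{i,j}:\ z\in S_e\}.
\]

\begin{lemma}\label{l-tubes}
For a suitable $c=c(M,g_0)$,
\[
\sum_{j,k\ge0}4^{\min(j,k)}\int_{\R^2}n_{1,j}\,n_{2,k}\le C\tau^{1/2}\alpha(Q).
\]
\end{lemma}

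\begin{proof}
\emph{Step 1: chains.} No member of $\mathcal F_{i,j}$ contains two members with disjoint interiors, since its measure would then exceed $\alpha_j$. Hence being nested is an equivalence relation on $\mathcal F_{i,j}$. We call its classes \emph{chains}. For a chain $\Ch$, let $I_\Ch$ be the closure of the union of its members, and let $\delta_\Ch=\sup_{e\in\Ch}\delta(e)$. The intervals $I_\Ch$ have disjoint interiors and satisfy the two bounds that define thinness. There are at most $2^{j+1}$ chains, and $\delta_\Ch\le|I_\Ch|\le\alpha_j$.

An excursion that lies between two members of $\Ch$ belongs to $\Ch$. So the levels of $\Ch$ form an interval $X_\Ch$, and there is exactly one member $e(\xi)$ at each level $\xi\in X_\Ch$. Put $U_\Ch=\bigcup_{e\in\Ch}S_e$. Then $n_{i,j}=\sum_\Ch\mathbf 1_{U_\Ch}$.

\emph{Step 2: each $U_\Ch$ lies in a tube.} Fix $e_0\in\Ch$ and define, for $\xi\in X_\Ch$,
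\[
f_\Ch(\xi)=y(e_0^-)+\int_{x_{e_0}}^\xi\sigma\bigl(e(\xi')^-\bigr)\,d\xi' .
\]
Thus $f_\Ch'\in\sigma(I_\Ch)$ almost everywhere. Let $e\subset e'$ be members of $\Ch$, and apply (D) to $[e'^-,e^-]$. The remainder consists of the times $e(\xi)^-$ with $x_{e'}<\xi<x_e$, and it contributes $f_\Ch(x_e)-f_\Ch(x_{e'})$ to the increment of $y$. The excursions lie in $e'$ and have disjoint interiors. By \eqref{width} they contribute at most $C\delta(e')\alpha(e')$ in absolute value. Comparing each member with $e_0$, and using \eqref{width} for its own chord, we find
\[
U_\Ch\subset\{(x,y):\ x\in X_\Ch,\ |y-f_\Ch(x)|\le w_\Ch\},\qquad w_\Ch=C\delta_\Ch\alpha_j .
\]

\emph{Step 3: transversality.} Let $\Ch_1\subset\mathcal F_{1,j}$ and $\Ch_2\subset\mathcal F_{2,k}$ be chains, and suppose that the chords of $e_1\in\Ch_1$ and $e_2\in\Ch_2$ meet. By \eqref{width} and thinness, $|\gamma(e_1^-)-\gamma(e_2^-)|\le Cc^2\tau^4$. So \eqref{separate} gives
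\[
2^{-64}\tau\le C|\sigma(e_1^-)-\sigma(e_2^-)|+Cc^{1/2}\tau .
\]
By \eqref{osc}, the oscillation of $\sigma$ on each $I_{\Ch_i}$ is at most $Cc^{1/2}\tau$. These constants do not depend on $c$. We fix $c$ so small that $\sigma(I_{\Ch_1})$ and $\sigma(I_{\Ch_2})$ must be intervals at distance at least $\tau/C$.

Then $f_{\Ch_1}-f_{\Ch_2}$ is monotone on $X_{\Ch_1}\cap X_{\Ch_2}$, with derivative at least $\tau/C$ in absolute value. The two tubes can meet only over an interval of length $C(w_{\Ch_1}+w_{\Ch_2})/\tau$. Their common vertical sections have length at most $2\min(w_{\Ch_1},w_{\Ch_2})$. Hence $|U_{\Ch_1}\cap U_{\Ch_2}|\le Cw_{\Ch_1}w_{\Ch_2}/\tau$. Summing over the chains,
\begin{equation}\label{pairs}
\int n_{1,j}\,n_{2,k}\le C\tau^{-1}\alpha_j\alpha_kL_{1,j}L_{2,k},\qquad\text{where }L_{i,j}=\sum_{\Ch\subset\mathcal F_{i,j}}\delta_\Ch .
\end{equation}

\emph{Step 4: summation.} Let $H(s)$ be the number of excursions in $Q$ of height exactly $s$. The quantity $\max_ex$ takes finitely many values, and for each of them level and height have constant sum. Therefore
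\[
\int_0^\infty H(s)\,ds=\int_{e\subset Q}de\le\tau .
\]
An excursion of height greater than $s$ contains one of height $s$. So at most $H(s)$ chains of $\mathcal F_{i,j}$ have $\delta_\Ch>s$. By H\"older's inequality and $\delta_\Ch\le\alpha_j\le2^{-j}$,
\[
\sum_jL_{i,j}^{3/2}\le\sum_j2^{(j+1)/2}\sum_{\Ch\subset\mathcal F_{i,j}}\delta_\Ch^{3/2}\le C\sum_j2^{j/2}\int_0^{2^{-j}}s^{1/2}H(s)\,ds\le C\int_0^\infty H(s)\,ds\le C\tau .
\]
Also $L_{i,j}\le\sum_\Ch|I_\Ch|\le\tau$, so $\sum_jL_{i,j}^2\le C\tau^{3/2}$. By \eqref{pairs}, the sum in the statement is at most
\[
C\tau^{-1}\alpha(Q)^2\sum_{j,k}2^{-|j-k|}L_{1,j}L_{2,k}\le C\tau^{1/2}\alpha(Q)^2 .
\]
Since $\alpha(Q)\le1$, the lemma follows.
\end{proof}

\subsection{The $L^4$ estimate}

\begin{proposition}\label{p-L4}
For every admissible $T$ we have $\int_{\R^2}N^4\le C$.
\end{proposition}

\begin{proof}
Only finitely many chords pass through a given point $z$. So if $N(z)>0$, some closed dyadic interval $Q\subset[0,1]$ maximizes $|Q|^{-1/16}N_Q(z)$. Let $Z_Q$ be the set of such points for which $Q$ is a maximizer, and write $\tau=|Q|$. We claim that
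\begin{equation}\label{claim}
\int_{Z_Q}N_Q^4\le C\tau^{1/2}\alpha(Q).
\end{equation}
Comparison with $[0,1]$ shows that $N^4\le\tau^{-1/4}N_Q^4$ on $Z_Q$. Hence the claim gives
\[
\int N^4\le C\sum_Q|Q|^{1/4}\alpha(Q)\le C\sum_{n\ge0}2^{-n/4}\le C .
\]
To prove it, set $C_1=2(2/c+2^{64})$ and split $Z_Q$ into two parts.

\emph{Points where $N_Q\le C_1\tau^{-3/2}$.} For each $\xi$, the triangle inequality, \eqref{width} and Cauchy--Schwarz give
\[
\|N_Q(\xi,\cdot)\|_{L^2(\R)}\le\sum_{e\subset Q,\ x_e=\xi}|S_e|^{1/2}\le C\sum_{e\subset Q,\ x_e=\xi}\bigl(|e|\alpha(e)\bigr)^{1/2}\le C\bigl(\tau\alpha(Q)\bigr)^{1/2}.
\]
By \eqref{area}, $\int\sup_yN_Q(\xi,y)\,d\xi\le\tau$. Thus $\int N_Q^3\le C\tau^2\alpha(Q)$, and these points contribute at most $C\tau^{1/2}\alpha(Q)$.

\emph{Points where $m:=N_Q(z)>C_1\tau^{-3/2}$.} Divide $Q$ into $2^{64}$ equal parts. The $m$ excursions counted by $N_Q(z)$ have disjoint interiors. So at most $2\tau^{-3/2}/c$ of them are not thin, and at most $2^{64}$ fail to lie in a single part. At least $m/2$ excursions remain.

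The parts containing fewer than $2^{-66}m$ of the remaining excursions account for at most $m/4$ of them. By the maximality of $Q$, no part contains more than $m/16$. Hence at least four parts contain $2^{-66}m$ or more each. Two of them, $Q_1$ and $Q_2$, are not adjacent.

At most $2^{-67}m$ of the $m$ excursions have $\alpha(e)>2^{67}\alpha(Q)/m$. Therefore
\[
\sum_{j:\ 2^{j+68}\ge m}n_{i,j}(z)\ge2^{-67}m\qquad(i=1,2).
\]
Multiplying these two inequalities, we obtain
\[
m^4\le C\sum_{j,k}4^{\min(j,k)}n_{1,j}(z)\,n_{2,k}(z).
\]
Now integrate, apply Lemma \ref{l-tubes}, and sum over the boundedly many pairs $(Q_1,Q_2)$. This proves \eqref{claim}.
\end{proof}

\begin{proposition}\label{p-hol}
If $\ell_*$ and $\eps_0$ are small enough, depending only on $(M,g_0)$, then $\ell$ is admissible and
\[
\Bigl|\int_{\gamma|_{[0,t]}}(\omega-\omega_0)\Bigr|\le C\eps\qquad(0\le t\le\ell).
\]
\end{proposition}

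\begin{proof}
Let $T$ be the largest admissible time. By \eqref{clock}, Proposition \ref{p-L4} and \eqref{frames},
\[
\alpha([0,T])\le\ell_*+\|N\|_4\|d\omega\|_{L^{4/3}(B)}\le C(\ell_*+\eps_0).
\]
Then \eqref{osc} gives $|\theta|\le C(\ell_*^{1/2}+\eps_0)$ on $[0,T]$. Choose $\ell_*$ and $\eps_0$ so that these bounds are less than $1$ and $\pi/4$ respectively. By continuity, $T=\ell$. Finally apply \eqref{stokes} to $\eta=\omega-\omega_0$, and use H\"older's inequality, Proposition \ref{p-L4} and \eqref{frames}.
\end{proof}

\section{Proof of the main results}\label{s-main}

\subsection{Stability at the exponent $4/3$}\label{ss-stab}

\begin{theorem}\label{t-stab}
Let $g_0$ be a smooth metric on a closed connected oriented surface $M$, and let $\beta>0$. There are $\eps_0,C>0$, depending on $(M,g_0,\beta)$, such that every smooth metric $g$ with $\|g-g_0\|_{W^{2,4/3}}\le\eps_0$ satisfies
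\[
|d_g(q,q')-d_{g_0}(q,q')|\le C\|g-g_0\|_{W^{2,4/3}}\qquad\text{for all }q,q'\in PTM .
\]
\end{theorem}

\begin{proof}
Proposition \ref{p-upper} gives $d_g\le d_0+C\eps$. In particular, every $g$-minimizer can be cut into at most $C$ pieces of length at most $\ell_*$. It suffices to prove that a piece $\Gamma:[0,\ell]\to PTM$, of unit speed, satisfies
\begin{equation}\label{piece}
d_0(\Gamma(0),\Gamma(\ell))\le\ell+C\eps .
\end{equation}

Let $(\tilde\gamma,\tilde\theta)$ solve \eqref{system} with the same controls, but with $E_i^0,\omega_0$ in place of $E_i,\omega$. It is a horizontal curve that starts at $\Gamma(0)$ and has $g_0$-length $\ell$. Put $D=|\gamma-\tilde\gamma|+|\theta-\tilde\theta|$. By \eqref{frames}, $|\dot\gamma-\dot{\tilde\gamma}|\le C(\eps+D)$. Moreover
\[
\tilde\theta(t)-\theta(t)=\int_{\gamma|_{[0,t]}}(\omega-\omega_0)+\int_0^t\bigl(\omega_0(\dot\gamma)-\omega_0(\dot{\tilde\gamma})\bigr)\,ds .
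\]
So Proposition \ref{p-hol} gives $D(t)\le C\eps+C\int_0^tD$. By Gronwall's lemma $D\le C\eps$. Integrating the bound on the velocities then yields $|\gamma(\ell)-\tilde\gamma(\ell)|\le C\eps\ell$.

Let $\hat q$ be the line of slope $\sigma(\ell)$ at $\tilde\gamma(\ell)$. It is reached from the end of the new curve by turning through an angle of at most $C\eps$. Thus $d_0(\Gamma(0),\hat q)\le\ell+C\eps$, while $\varrho(\hat q,\Gamma(\ell))\le C\eps\ell$. By (A2),
\[
d_0(\Gamma(0),\Gamma(\ell))^2\le(\ell+C\eps)^2+C\eps\ell,
\]
which implies \eqref{piece}.
\end{proof}

\begin{remark}
The linear rate is optimal. For $g=(1+s)^2g_0$, the distance between the ends of the lift of a minimizing Riemannian geodesic is multiplied by $1+s$.
\end{remark}

In \cite{BR} the cut locus is the set of points reached by more than one optimal geodesic. The next statement shows that no part of this set disappears under our perturbations.

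\begin{corollary}\label{c-cut}
Let $g_n$ be smooth metrics with $g_n\to g_0$ in $W^{2,4/3}$.
\begin{enumerate}
\item Every sequence of constant speed $g_n$-minimizers $\Gamma_n:[0,1]\to PTM$ has a subsequence converging uniformly to a $g_0$-minimizer.
\item If two distinct $g_0$-minimizers join $q$ to $q'$, then $q'$ is a limit of points at which $g_n$-geodesics from $q$ lose optimality.
\end{enumerate}
\end{corollary}

\begin{proof}
The lengths $\ell_n$ of the $\Gamma_n$ are bounded, and $d_0(\Gamma_n(s),\Gamma_n(t))-\ell_n|s-t|\to0$ uniformly. The first claim follows by the Arzel\`a--Ascoli argument.

For the second, take a $g_n$-minimizer from $q$ to $q'$ and prolong it until it loses optimality. It suffices to show that the added length tends to zero. If it does not, the first claim gives a $g_0$-minimizer from $q$ with $q'$ in its interior. Replacing its initial part, we obtain two distinct unit speed minimizers that coincide on an interval. This is impossible, since by \eqref{ham} an arc determines $u_1$, $u_2$ and $h=u_1\dot u_2-u_2\dot u_1$, and hence the whole geodesic.
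\end{proof}

\subsection{Collapse below the exponent $4/3$}

\begin{theorem}\label{t-coll}
Let $M$, $g_0$ and $\beta$ be as in Theorem \ref{t-stab}. There are smooth metrics $g_n$, conformal to $g_0$, such that
\begin{enumerate}
\item $g_n\to g_0$ in $W^{2,p}$ and $K_{g_n}\to K_{g_0}$ in $L^p$, for every $1\le p<4/3$;
\item $K_{g_n}\ge K_{g_0}-o(1)$ uniformly on $M$;
\item $d_{g_n}(q,q')\to\operatorname{dist}_{g_0}(\pr q,\pr q')$ uniformly on $PTM\times PTM$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a small $\nu>0$ and a finite $\nu^2$-dense set $\{P_i\}\subset M$. Choose disjoint isothermal charts $\{|z|<2\}$ centred at these points, in which $g_0=e^{2f_i}|dz|^2$. We introduce a parameter $a>0$. The terms $o(\cdot)$ below refer to $a\to0$ with $\nu$ fixed, and $C_\nu$ may depend on the charts.

\emph{The metric.} Let $\Lambda$ be a smooth radial subharmonic function equal to $\log|z|$ for $|z|\ge1$. Let $\chi$ be a cutoff supported in $\{|z|<2\}$ and equal to $1$ on $\{|z|\le1\}$. Put $r=a^2/|\log a|$ and $g=e^{2\varphi}g_0$, where
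\[
\varphi=-a\,\chi(z)\bigl(\Lambda(z/r)+\log r\bigr)
\]
in each chart and $\varphi=0$ elsewhere. Then
\begin{equation}\label{phi}
|\varphi|\le Ca|\log r|=o(1),\qquad|\partial^j\varphi|\le Ca(|z|+r)^{-j}\quad(j=1,2).
\end{equation}
For $1<p<4/3$ it follows that
\[
\|\partial^2\varphi\|_p+\bigl\||\partial\varphi|^2\bigr\|_p\le C_{\nu,p}\,a\,r^{2/p-2}=C_{\nu,p}\,a^{4/p-3}|\log a|^{2-2/p}=o(1).
\]
So $g\to g_0$ in $W^{2,p}$. We have $K_g=e^{-2\varphi}(K_{g_0}-\Delta_{g_0}\varphi)$, and $-\Delta_{g_0}\varphi\ge-C_\nu a$ because $\Lambda$ is subharmonic. Hence $K_g\to K_{g_0}$ in $L^p$ and $K_g\ge K_{g_0}-o(1)$.

\emph{The fibre over $P_i$ has diameter $o(1)$.} We first work with $\hat g=e^{2\varphi}|dz|^2$ on $\{|z|\le1\}$. Its rays from the origin are geodesics. For $|z|\ge r$ it is the flat cone
\[
ds^2+(1-a)^2s^2\,db^2,\qquad s=\frac{|z|^{1-a}}{1-a},\quad b=\arg z .
\]
Let $s_0=r^{1-a}/(1-a)$, $R=\sqrt{s_0}$ and $\psi=\arcsin(s_0/R)$. Since $s_0/r\to1$, both $R$ and $\psi$ are $o(a)$.

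A \emph{stroke} starts on the circle $s=R$ with the radial direction. The car turns by $\psi$ and follows the straight chord tangent to the circle $s=s_0$, on the side of increasing $b$, until it meets $s=R$ again. It then turns by $\psi$ to become radial. The length of a stroke is at most $2R+2\psi=o(a)$. In the unrolled cone the chord subtends the angle $\pi-2\psi$. So $b$ increases by
\[
\frac{\pi-2\psi}{1-a}=\pi+\vartheta,\qquad\vartheta=\frac{\pi a-2\psi}{1-a}=\pi a\,(1+o(1)).
\]

A line at the origin is determined by $b$ modulo $\pi$. Starting from any such line, drive out to $s=R$, make $k$ strokes, and drive back along a ray. The line has then been rotated by $k\vartheta$. With $k\le\pi/\vartheta$ and a final turn of at most $\vartheta$, we reach any other line at the origin. The total length is $o(1)+(\pi/\vartheta)\,o(a)=o(1)$.

Finally, $g=e^{2f_i}\hat g$. The controls of one curve in the two metrics satisfy $|u_1|=e^{f_i}|\hat u_1|$ and $|u_2|\le|\hat u_2|+|df_i|_{\hat g}|\hat u_1|$. Thus $l_g\le C_\nu l_{\hat g}$, and the fibre has $d_g$-diameter $o(1)$.

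\emph{Arbitrary end points.} Let $q\in PTM$. Follow the $g_0$-geodesic tangent to $q$ for a distance $\nu$, and choose $P_i$ within $\nu^2$ of its end. The $g_0$-segment from $\pr q$ to $P_i$ has length at most $2\nu$ and makes an angle of at most $C\nu$ with $q$. Choose $P_j$ for $q'$ in the same way.

Join $q$ to $q'$ along the three minimizing $g_0$-segments
\[
\pr q\to P_i\to P_j\to\pr q' .
\]
Turn on the spot at the two ends, and use strokes at $P_i$ and $P_j$. A minimizing segment meets a ball of radius $t$ in a set of length at most $2t$. So \eqref{phi} gives $\int|\nabla^0g|\,ds\le C_\nu a|\log r|=o(1)$ along each segment. By \eqref{compare} we obtain the second of the inequalities
\[
e^{-\|\varphi\|_\infty}\operatorname{dist}_{g_0}(\pr q,\pr q')\le d_g(q,q')\le\operatorname{dist}_{g_0}(\pr q,\pr q')+C\nu+o(1),
\]
uniformly in $q,q'$. The first holds because $l_g(\Gamma)$ is at least the length of the projection of $\Gamma$.

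Now let $\nu_n\to0$ and $p_n\uparrow4/3$. For each $n$ choose $a$ so small that all the $o(1)$ terms above, with $p=p_n$, are less than $1/n$. The resulting metrics have the three properties.
\end{proof}

\subsection{The case $M=S^2$}

Let $g_0$ now be the round metric of curvature $1$, so that $PTS^2=L(4,1)$. For $\beta=1$, $d_{g_0}$ is the distance computed in \cite{BR}. For a smooth metric $g$ on $S^2$ put
\[
\eps_p(g)=\Bigl(\int_{S^2}|K_g-1|^p\,dA_g\Bigr)^{1/p}.
\]

\begin{theorem}\label{t-sphere}
Fix $\beta>0$.
\begin{enumerate}
\item There are $\bar\eps,C>0$ such that, for every smooth metric $g$ with $\eps_{4/3}(g)\le\bar\eps$, some diffeomorphism $\Phi$ of $S^2$ satisfies
\[
\sup|d_{\Phi^*g}-d_{g_0}|\le C\,\eps_{4/3}(g).
\]
\item There are smooth convex surfaces $(S^2,g_n)$ in $\R^3$, with $\eps_p(g_n)\to0$ for every $1\le p<4/3$, such that $(L(4,1),d_{g_n})$ converges to the unit $2$-sphere in the Gromov--Hausdorff sense.
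\end{enumerate}
\end{theorem}

\begin{proof}
The metrics of Theorem \ref{t-coll} have positive curvature for large $n$. Together with (A5), this proves the second claim.

For the first, use (A3) to write $\Phi^*g=e^{2\varphi}g_0$ with $\int X_ie^{2\varphi}\,dA=0$, where $X_1,X_2,X_3$ are the coordinates of $\R^3$. Then
\begin{equation}\label{liouville}
1-\Delta\varphi=Ke^{2\varphi}.
\end{equation}
By Theorem \ref{t-stab}, it is enough to show that $\|\varphi\|_{W^{2,4/3}}\le C\eps_{4/3}(g)$. We use a standard concentration argument, in the manner of Brezis and Merle \cite{BM}.

We first show that $\|\varphi_n\|_\infty\to0$ along every sequence with $\eps_{4/3}(g_n)\to0$. Let $\mu_n=e^{2\varphi_n}dA$. By Gauss--Bonnet and H\"older's inequality,
\[
|\mu_n(S^2)-4\pi|\le\int|K_n-1|\,d\mu_n\le\eps_{4/3}(g_n)\,\mu_n(S^2)^{1/4}.
\]
So the masses are bounded and all three terms tend to zero. Along a subsequence, $\mu_n$ and $|K_n|\mu_n$ converge weakly to the same measure $\mu$. It has mass $4\pi$ and barycentre $0$, so its atoms have mass at most $2\pi$.

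Suppose that $\mu$ has an atom of mass $m>0$. For small $r$ and large $n$, the caps centred there with radii $t\in[r,2r]$ have $\mu_n$-measure in $[m/2,3\pi]$. By (A4), their boundaries have length at least $\sqrt m$ in the metric $e^{2\varphi_n}g_0$. By Cauchy--Schwarz, the integral of $e^{2\varphi_n}$ over the circle of radius $t$ is at least $m/(2\pi t)$. Hence the closed annulus with radii $r$ and $2r$ has $\mu$-measure at least $m\log2/(2\pi)$, for every small $r$. This is impossible, so $\mu$ has no atoms.

We can therefore fix $r$ such that, for large $n$, every cap of radius $2r$ has $|K_n|\mu_n$-measure at most $\pi/2$. Let $\bar\varphi_n$ be the mean of $\varphi_n$. On each cap of radius $r$, Green's formula for \eqref{liouville} gives
\[
4|\varphi_n(X)-\bar\varphi_n|\le C_r+\int\log\frac2{|X-Y|}\,d\lambda_n(Y)
\]
for some probability measure $\lambda_n$. By Jensen's inequality, $\int e^{4|\varphi_n-\bar\varphi_n|}\,dA$ is bounded. Since $\mu_n(S^2)\to4\pi$, the means are bounded too. So $e^{2\varphi_n}$ is bounded in $L^2$, and
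\[
(K_n-1)e^{2\varphi_n}=\bigl[(K_n-1)e^{3\varphi_n/2}\bigr]\,e^{\varphi_n/2}\to0\qquad\text{in }L^{8/7}.
\]
Thus $\varphi_n$ is bounded in $W^{2,8/7}$, and a subsequence converges uniformly. The limit metric has curvature $1$, so it is the pull-back of $g_0$ by a M\"obius map. Its barycentre is $0$, so it equals $g_0$. This applies to every subsequence, and hence $\|\varphi_n\|_\infty\to0$.

We may now assume that $\|\varphi\|_\infty$ is small. Put $q(\varphi)=e^{2\varphi}-1-2\varphi$. Then
\[
(\Delta+2)\varphi=-(K-1)e^{2\varphi}-q(\varphi),\qquad2\int X_i\varphi\,dA=-\int X_i\,q(\varphi)\,dA .
\]
The kernel of $\Delta+2$ is spanned by the $X_i$. So the elliptic estimate gives
\[
\|\varphi\|_{W^{2,4/3}}\le C\eps_{4/3}(g)+C\|\varphi\|_\infty^2 .
\]
The last term is absorbed by the left side, since $\|\varphi\|_\infty\le C\|\varphi\|_{W^{2,4/3}}$.
\end{proof}

\appendix
\section{Known results used in the proofs}\label{app}

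\subsection{Sub-Riemannian geometry}

Let $g$ be smooth and $\beta=1$. The unit tangent bundle is a double cover of $PTM$. On it the structure is defined by the geodesic spray $F_1$ and the generator $F_2$ of the rotations of the fibres. With $F_3=[F_1,F_2]$, one has $[F_1,F_3]=-K_gF_2$ and $[F_2,F_3]=F_1$.

\begin{itemize}
\item[(A1)] Minimizers exist. Since the structure is contact, constant speed minimizers are smooth normal extremals, whose final covector is the Lagrange multiplier of the end-point constraint \cite{ABB}. If $\lambda$ is the covector, then $u_i=\langle\lambda,F_i\rangle$ and $h=\langle\lambda,F_3\rangle$ satisfy
\begin{equation}\label{ham}
\dot u_1=-hu_2,\qquad\dot u_2=hu_1,\qquad\dot h=(1-K_g)u_1u_2 .
\end{equation}
In particular,
\begin{equation}\label{sturm}
\ddot u_1+\bigl(h^2+(1-K_g)u_2^2\bigr)u_1=0 .
\end{equation}
\item[(A2)] For a complete sub-Riemannian structure of step two, the squared distance is locally Lipschitz in charts, including on the diagonal \cite[Theorem 5.5 and Corollary 6.2]{AL}. Applied on the double cover, this shows that $d_0^2$ is $\varrho$-Lipschitz on $PTM\times PTM$.
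\end{itemize}

\subsection{Surfaces}

\begin{itemize}
\item[(A3)] Every smooth metric on $S^2$ is isometric to a metric conformal to the round one whose area measure has barycentre $0\in\R^3$. This is uniformization together with Hersch's lemma \cite{He}.
\item[(A4)] A smooth Riemannian disc with area $A$ and boundary length $L$ satisfies Alexandrov's inequality $L^2\ge A\bigl(4\pi-2\int(K-1)^+dA-A\bigr)$; see \cite[\S2.2]{BZ}.
\item[(A5)] Every smooth metric of positive curvature on $S^2$ is induced on a smooth convex surface in $\R^3$. This is the solution of the Weyl problem by Nirenberg \cite{Ni} and Pogorelov.
\end{itemize}

\end{document}
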